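\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ic}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spec}{\mathrm{Spec}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dm}{d_{\mathrm{match}}}
\newcommand{\dH}{d_{\mathrm{Haus}}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Eigenvalues missing from the non-backtracking bulk of almost regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a graph on $n$ vertices whose degrees lie within $\delta\leqslant\alpha/200$ of $\alpha$. Coste and Zhu showed that every non-trivial eigenvalue of its non-backtracking operator is within $\sqrt\delta$ of a value which the Ihara--Bass formula for $\alpha$-regular graphs predicts from the adjacency spectrum. We show that the converse fails, and by how much. True and predicted eigenvalues can always be paired at distance $O(\sqrt\delta+\min\{\sqrt\alpha,\delta\log n/\sqrt\alpha\})$. For $(\log n)^{21}\leqslant\alpha\leqslant n^{9/10}$ and $\delta\geqslant4\sqrt\alpha$, we construct graphs attaining this order, even in Hausdorff distance. In this range, the prediction is therefore accurate to $o(\sqrt\alpha)$ for all graphs exactly when $\delta=o(\alpha/\log n)$. If $\delta/\alpha$ tends to zero more slowly than $1/\log n$, we also construct graphs of degree about $2\sqrt n$, with a single adjacency outlier, whose predicted bulk fills a whole circle while the true bulk collapses onto four points.
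\end{abstract}

\maketitle

\section{Introduction}

The non-backtracking operator $B$ of a finite simple graph is the matrix indexed by its directed edges with entries $B_{(i,j),(k,\ell)}=\mathbf 1_{j=k,\,i\neq\ell}$. Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees. By the Ihara--Bass formula \cite{Bass}, the eigenvalues of $B$ are, up to trivial copies of $\pm1$, the zeros of $\det(z^2I-zA+D-I)$. For a regular graph this determinant splits into quadratic factors, one for each eigenvalue of $A$.

For an almost regular graph, it is tempting to replace $D$ by a scalar and keep the same quadratic factors. Wang and Wood \cite{WW} did so for Erd\H os--R\'enyi graphs of mean degree $\omega(\log n)$, and proved that the limiting spectral distribution is unchanged. Coste and Zhu \cite{CZ} then found a Bauer--Fike theorem for quadratic eigenvalue problems, which holds for every graph and places each true eigenvalue near a predicted one. With it they located the outliers, the insiders and the bulk for the stochastic block model. They pointed out that this description needs only degrees $(1+o(1))\alpha$ and a bounded number of adjacency outliers, all of the same order.

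Their theorem goes in one direction. It does not say that each predicted eigenvalue has a true eigenvalue nearby, unless the predicted one belongs to a small isolated cluster. In this paper we determine, for a wide range of degrees, how far it can be improved towards a two-sided statement. Almost regularity is not enough, even with a single outlier: the threshold for the relative spread of the degrees is $1/\log n$.

\subsection*{Notations}
The letters $c,C$ stand for positive absolute constants which may change from line to line, and $\|\cdot\|$ is the spectral norm. Spectra are multisets, counted with algebraic multiplicity. For two multisets of the same size, $\dm$ is the least $r$ for which some bijection between them moves no point by more than $r$, and $\dH$ is their Hausdorff distance. Thus $\dH\leqslant\dm$.

\subsection{Setting: almost regular graphs}

We consider simple graphs on at most $n$ vertices, $n\geqslant2$, whose degrees $d_i$ satisfy
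\begin{equation}\label{A}\tag{A}
\max_i|d_i-\alpha|\leqslant\delta,\qquad\text{where }\alpha\geqslant2\text{ and }0<\delta\leqslant\alpha/200 .
\end{equation}
Put $\gamma=\alpha-1$ and, as in \cite{WW,CZ},
\[
H=\begin{bmatrix}A&I-D\\ I&0\end{bmatrix},\qquad H_0=\begin{bmatrix}A&-\gamma I\\ I&0\end{bmatrix}.
\]
Then $\spec(H)$ is the non-backtracking spectrum. The prediction $\spec(H_0)$ consists of the roots of $z^2-\lambda z+\gamma$ for $\lambda\in\spec(A)$. When $|\lambda|\leqslant2\sqrt\gamma$, these roots have real part $\lambda/2$ and lie on the circle of radius $\sqrt\gamma$. The scale of the bulk is thus $\sqrt\alpha$.

By \cite{CZ}, every point of $\spec(H)$ is within $\sqrt\delta$ of $\spec(H_0)$. Counting eigenvalues in clusters of discs, their theorem also gives $\dm(\spec(H),\spec(H_0))=O(n\sqrt\delta)$.

\subsection{Main results}

The worst-case distance between the two spectra is governed by
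\[
\Lambda(n,\alpha,\delta)=\sqrt\delta+\min\Big\{\sqrt\alpha,\ \frac{\delta\log n}{\sqrt\alpha}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ with the following properties.
\begin{enumerate}
\item Every graph on at most $n$ vertices satisfying \eqref{A} has
\[\dm(\spec(H),\spec(H_0))\leqslant C\Lambda(n,\alpha,\delta).\]
\item If $n\geqslant n_0$, $(\log n)^{21}\leqslant\alpha\leqslant n^{9/10}$ and $4\sqrt\alpha\leqslant\delta\leqslant\alpha/200$, then some graph on at most $n$ vertices satisfying \eqref{A} has
\[\dH(\spec(H),\spec(H_0))\geqslant c\Lambda(n,\alpha,\delta).\]
\end{enumerate}
\end{theorem}

In the range of part (2), and for $\delta=o(\alpha)$, this gives two thresholds. The radius $O(\sqrt\delta)$ of \cite{CZ} is valid in both directions for all graphs if and only if $\delta=O(\alpha/\log^2n)$. The two spectra are at distance $o(\sqrt\alpha)$ for all graphs if and only if $\delta=o(\alpha/\log n)$. Moreover $\Lambda=O(\sqrt{\delta\log n})$, and this order is reached at $\delta=\alpha/\log n$. So the factor $n$ in the cluster bound can be replaced by $\sqrt{\log n}$, and by nothing of smaller order.

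The graphs in part (2) may have many outliers. Our second result shows that, as soon as the threshold is passed, the prediction can fail almost everywhere on the circle for graphs with only one outlier.

\begin{theorem}\label{thm:four}
Let $n\to\infty$ along the powers of $4$, and let $\eps_n\to0$ with $\eps_n\log n\to\infty$. There are numbers $\alpha=(2+o(1))\sqrt n$ and connected simple graphs on $n$ vertices, with all degrees within $\eps_n\alpha$ of $\alpha$, such that:
\begin{enumerate}
\item The largest eigenvalue of $A$ is $(1+o(1))\alpha$. The others, divided by $\sqrt\alpha$, converge to $[-2,2]$ in Hausdorff distance. In particular, every point of the circle $|z|=\sqrt\alpha$ is within $o(\sqrt\alpha)$ of $\spec(H_0)$.
\item Apart from one outlier $(1+o(1))\alpha$ and the insider $1$, every eigenvalue of $H$ is within $o(\sqrt\alpha)$ of one of the four points $\pm\sqrt\alpha$, $\pm\ic\sqrt\alpha$.
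\end{enumerate}
\end{theorem}

These graphs satisfy the hypotheses, and the conclusion, of the general statement in \cite[Section 1.2]{CZ}. The eigenvalues which go missing form a vanishing fraction of the spectrum, so limiting distributions do not detect them. A degree polynomial in $n$ cannot be avoided in such an example.

\begin{proposition}\label{prop:sparse}
Consider graphs on $n\to\infty$ vertices satisfying \eqref{A} with $\alpha\to\infty$, $\alpha=n^{o(1)}$ and $\delta=o(\alpha)$. If all but $O(1)$ eigenvalues of $A$ have modulus at most $(2+o(1))\sqrt\alpha$, then $\dm(\spec(H),\spec(H_0))=o(\sqrt\alpha)$.
\end{proposition}

\begin{remark}
We have not optimized the exponent $21$, and we do not know whether Theorem \ref{thm:main}(1) is sharp for smaller degrees. Our examples are designed graphs, not block models.
\end{remark}

\subsection{Missing eigenvalues and Kahan's logarithm}

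Much of the work on non-backtracking spectra concerns sparse graphs, and in particular their outliers and spectral edge \cite{BLM,McK} and the Bethe Hessian \cite{SZ,DM}. For perturbation bounds on Hermitian quadratic problems under additional hypotheses, see \cite{BLMT}. To our knowledge, no example separating $\spec(H)$ from $\spec(H_0)$ at scale $\sqrt\alpha$ was known for almost regular graphs.

The logarithm has a classical counterpart. Kahan \cite{K1,K2} showed that an arbitrary perturbation $E$ of a Hermitian matrix moves its spectrum by $O(\|E\|\log n)$ in matching distance, and that triangular matrices attain this order. We use his triangular truncation argument in Section \ref{sec:upper}. His examples do not transfer to graphs. Here both coefficients are symmetric, $A$ has entries $0$ and $1$, and the perturbation is the diagonal matrix dictated by the row sums of $A$. One cannot simply round an example, because the spectrum of a large nilpotent matrix is extremely unstable.

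We therefore give an exact construction. It starts from a sparse integer version of Kahan's phenomenon. From this we build a rational matrix $T$, with orthogonal columns of almost equal lengths, whose only eigenvalues are $\pm1,\pm\ic$. The matrix $T$ is a quantum walk in the sense of Szegedy \cite{Sze}, with a small gain or loss on some edges, a device also used in physics \cite{MKO}. Finally we make $(zI-T^\top)(zI-T)$, suitably rescaled, a direct summand of $z^2I-zA+D-I$. Signs are encoded as in the $2$-lifts of Bilu and Linial \cite{BL}.

\subsection*{Organization of the paper}
Section \ref{sec:upper} contains a matching theorem for Hermitian quadratic eigenvalue problems. The matrix $T$ is built in Section \ref{sec:template}. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorem \ref{thm:four} and Proposition \ref{prop:sparse} in Section \ref{sec:four}.

\section{Matching the non-backtracking spectrum}\label{sec:upper}

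\subsection{Hermitian quadratic eigenvalue problems}

For Hermitian matrices $A,Y$, let $\spec(A,Y)$ be the multiset of zeros of $\det Q(z)$, where $Q(z)=z^2I-zA+Y$. For a graph, $\spec(H)=\spec(A,D-I)$ and $\spec(H_0)=\spec(A,\gamma I)$. We will use the following case of \cite[Theorem 2.2 and Corollary 2.4]{CZ}.

\begin{theorem}[Coste--Zhu]\label{thm:CZ}
Suppose $\|Y-\gamma I\|\leqslant\delta$. The closed discs of radius $\sqrt\delta$ around the points of $\spec(A,\gamma I)$ cover $\spec(A,Y)$. A union of such discs which meets none of the other discs contains equally many points of the two spectra.
\end{theorem}

In the rest of this section, $A$ and $Y$ are Hermitian of size at most $n$, with
\begin{equation}\label{eq:norm}
\|Y-I\|\leqslant\eps,\qquad0<\eps\leqslant1/100 .
\end{equation}
If $Q(\mu)v=0$ and $\|v\|=1$, then $\mu$ is a root of the real polynomial $z^2-(v^*Av)z+v^*Yv$. Hence
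\begin{equation}\label{eq:modulus}
1-\eps\leqslant|\mu|^2\leqslant1+\eps\qquad\text{for all non-real }\mu\in\spec(A,Y).
\end{equation}

\begin{theorem}\label{thm:match}
Under \eqref{eq:norm}, $\dm(\spec(A,Y),\spec(A,I))\leqslant C(\sqrt\eps+\min\{1,\eps\log n\})$.
\end{theorem}

\subsection{Real eigenvalues}

\begin{lemma}\label{lem:real}
Some real points of $\spec(A,Y)$ can be paired with real points of $\spec(A,I)$, of the same sign and at distance at most $\sqrt\eps$, so that every unpaired real point of either spectrum is within $3\sqrt\eps$ of $\pm1$.
\end{lemma}

\begin{proof}
We treat positive points; for negative ones, change $A$ into $-A$. Let $\lambda_1\geqslant\lambda_2\geqslant\cdots$ be the eigenvalues of $A$ and $p_j(x)=x^2-\lambda_jx+1$. For $x\geqslant0$, let $q_1(x)\leqslant q_2(x)\leqslant\cdots$ be the eigenvalues of $Q(x)$. Weyl's inequality gives $|q_j-p_j|\leqslant\eps$. We have
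\[
\frac{Q(x')}{x'}-\frac{Q(x)}x=(x'-x)\Big(I-\frac Y{xx'}\Big),
\]
and the last factor is definite if $x,x'$ both lie in $(0,1-\eps)$ or both lie in $(1+\eps,\infty)$. On each of these intervals, $q_j(x)/x$ is thus strictly monotone, with difference quotients locally bounded away from $0$ and $\infty$. So $q_j$ has at most one zero there, and this zero contributes exactly $1$ to the order of vanishing of $\det Q=\prod_jq_j$.

Suppose $\lambda_j\geqslant2+5\eps$. Then $p_j(1-2\sqrt\eps)\leqslant0$, so the roots of $p_j$ satisfy $0<\nu^-\leqslant1-2\sqrt\eps$ and $\nu^+=1/\nu^-\geqslant1+2\sqrt\eps$. We have $p_j<-\eps$ at $\nu^-+\sqrt\eps$ and at $\nu^+-\sqrt\eps$. We have $p_j>\eps$ at $\max\{0,\nu^--\sqrt\eps\}$ and at $\nu^++\sqrt\eps$. Hence $q_j$ has a zero in each of the two intervals, within $\sqrt\eps$ of $\nu^-$ and $\nu^+$ respectively. These are our pairs.

An unpaired positive point $x$ either lies in $[1-\eps,1+\eps]$, or is a zero of $p_j$ or $q_j$ for some $j$ with $\lambda_j<2+5\eps$. In the second case $(x-1)^2=p_j(x)+(\lambda_j-2)x\leqslant\eps+5\eps x$, which forces $|x-1|\leqslant3\sqrt\eps$.
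\end{proof}

The next lemma limits how far eigenvalues can travel along the circle to reach the real axis. Its proof is a Phragm\'en--Lindel\"of argument, of the kind behind Levinson's $\log\log$ theorem.

\begin{lemma}\label{lem:PL}
There is an absolute constant $K$ such that, if $\spec(A,Y)$ is real, then $|\IM\nu|\leqslant K(\sqrt\eps+\eps\log n)$ for every $\nu\in\spec(A,I)$.
\end{lemma}

\begin{proof}
Suppose that $h=\IM\nu>K(\sqrt\eps+\eps\log n)$, with $K$ large. Then $|\nu|=1$. For $\zeta=x+\ic y$ with $|\zeta|\leqslant h/4$, put $z=\nu e^\zeta$ and $f(\zeta)=Q(z)^{-1}$. Since $|z-\nu|\leqslant h/2$, we have $\IM z\geqslant h/2$ and $1/2\leqslant|z|\leqslant3/2$, and $f$ is holomorphic. An eigenvector $v$ of $A$ corresponding to $\nu$ satisfies $Q(\nu)v=(Y-I)v$, so
\begin{equation}\label{eq:f0}
\|f(0)\|\geqslant1/\eps .
\end{equation}

We need two upper bounds on $f$. For a unit vector $v$, the imaginary part of $v^*Q(z)v/z$ gives
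\[
|v^*Q(z)v|\geqslant\frac{\IM z}{|z|}\,\big|e^{2x}-v^*Yv\big|\geqslant\frac h3(|x|-\eps).
\]
Therefore
\begin{equation}\label{eq:outside}
\|f(\zeta)\|\leqslant\frac6{h|x|}\qquad\text{if }|x|\geqslant2\eps .
\end{equation}
Next let $M(z)=Q(z)/z$ and $X=M(2\ic)^{-1}M(z)$. The imaginary part of $M(2\ic)$ is $2I-Y/2\geqslant I$, so $\|M(2\ic)^{-1}\|\leqslant1$. The difference $M(z)-M(2\ic)$ does not involve $A$ and has norm at most $9$, so $\|X\|\leqslant10$. Every $\mu\in\spec(A,Y)$ is real, hence $|z-\mu|\geqslant h|2\ic-\mu|/8$, and so $|\det X|\geqslant(h/8)^{2n}$. From $\|X^{-1}\|\leqslant10^{n-1}/|\det X|$ we get
\[
\log\|f(\zeta)\|\leqslant L:=n\log(640/h^2).
\]

Consider the subharmonic function $\log(h\eps\|f\|/3)$ on the rectangle $|x|\leqslant2\eps$, $|y|\leqslant h/8$. It is at most $0$ on the vertical sides and at most $L$ on the horizontal sides. As $\cos1>1/2$, it is bounded by the harmonic function
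\[
2L\cos\Big(\frac x{2\eps}\Big)\frac{\cosh(y/2\eps)}{\cosh(h/16\eps)} .
\]
For $|y|\leqslant h/16$ this is at most $4Le^{-h/32\eps}$. Since $h/\eps\geqslant\max\{K\log n,K^2/h\}$, it is at most $1$ when $K$ is large. Together with \eqref{eq:outside}, this shows that $|x|\,\|f(\zeta)\|\leqslant18/h$ on the whole circle $|\zeta|=h/16$. On this circle $|1+(16\zeta/h)^2|=32|x|/h$. The maximum principle for $(1+(16\zeta/h)^2)f(\zeta)$ yields $\|f(0)\|\leqslant576/h^2$. This contradicts \eqref{eq:f0} if $K\geqslant24$.
\end{proof}

\subsection{Non-real eigenvalues}

The non-real eigenvalues can be factored out. This is a partial version of the symmetric factorization of Hermitian matrix polynomials \cite{GLR}.

\begin{lemma}\label{lem:split}
There are an upper triangular matrix $T$ and Hermitian matrices $A_2,Y_2$, possibly empty, such that:
\begin{enumerate}
\item the diagonal of $T$ lists the points of $\spec(A,Y)$ in the open upper half-plane, and $\spec(A_2,Y_2)$ consists of the real points of $\spec(A,Y)$;
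\item $\|T^*T-I\|\leqslant\eps$ and $\|Y_2-I\|\leqslant\eps$;
\item in a suitable orthonormal basis, $\|A-(T+T^*)\oplus A_2\|\leqslant2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the invariant subspace of $\left[\begin{smallmatrix}A&-Y\\I&0\end{smallmatrix}\right]$ belonging to the open upper half-plane. A basis of it forms the columns of a matrix $\left[\begin{smallmatrix}XT\\X\end{smallmatrix}\right]$, where $T$ is the matrix of the restriction and
\begin{equation}\label{eq:pair}
AXT=XT^2+YX .
\end{equation}
The matrix $\Xi=X^*AX-X^*XT-T^*X^*X$ is Hermitian, and so is $\Xi T=X^*YX-(XT)^*XT$. Thus $\Xi T=T^*\Xi$. The spectra of $T$ and $T^*$ are disjoint, so $\Xi=0$ and $X^*YX=(XT)^*XT$. In particular $Xv=0$ implies $XTv=0$, hence $v=0$. We may therefore choose the basis so that $X^*X=I$ and $T$ is upper triangular. Then $X^*AX=T+T^*$ and $X^*YX=T^*T$.

Complete $X$ to a unitary matrix $[X\ X']$, and set $A_2=X'^*AX'$ and $E=X'^*YX$. Then $\|E\|\leqslant\eps$ and $\|T^{-1}\|\leqslant2$, and \eqref{eq:pair} gives $X'^*AX=ET^{-1}$. This proves (3). In this basis,
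\[
Q(z)=\begin{bmatrix}(z-T^*)(z-T)&-(z-T^*)(ET^{-1})^*\\-ET^{-1}(z-T)&z^2-zA_2+X'^*YX'\end{bmatrix}.
\]
Taking a Schur complement, we find
\[
\det Q(z)=\det(z-T^*)\det(z-T)\det(z^2-zA_2+Y_2),\qquad Y_2=X'^*YX'-E(T^*T)^{-1}E^*,
\]
which proves (1). Finally $T^*T=X^*YX$ and $Y_2^{-1}=X'^*Y^{-1}X'$ give (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:match}]
By \eqref{eq:modulus}, the points left unpaired by Lemma \ref{lem:real} have modulus at most $2$. So the matching distance is at most $4$. It remains to prove the bound $C\eta$, where $\eta=\sqrt\eps+\eps\log n$, and we may assume $K\eta\leqslant1/2$.

Changing a real number $\lambda$ by at most $2\eps$ moves the pair of roots of $z^2-\lambda z+1$ by at most $C\sqrt\eps$. By Lemma \ref{lem:split}(3) and Weyl's inequality, we may thus replace $\spec(A,I)$ by $\spec(T+T^*,I)\cup\spec(A_2,I)$. We match the two parts separately.

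\emph{The non-real part.} The matrix $T-(T^*)^{-1}=(T^*)^{-1}(T^*T-I)$ has norm at most $2\eps$, and it has the same strictly upper triangular part as $T$. Cutting dyadically, this part is a sum of at most $\lceil\log_2n\rceil$ matrices, each made of submatrices with disjoint rows and disjoint columns. Its norm is therefore at most $2\eps\lceil\log_2n\rceil$. Let $\theta_1\leqslant\theta_2\leqslant\cdots$ in $(0,\pi)$ be the arguments of the eigenvalues of $T$. By \eqref{eq:modulus}, $T$ is within $C\eps\log n$ of a diagonal matrix with entries $e^{\ic\theta_j}$. Hence the singular values of $I-T$ in increasing order, and of $I+T$ in decreasing order, are within $C\eps\log n$ of $2\sin(\theta_j/2)$ and $2\cos(\theta_j/2)$ respectively.

Let $\lambda_1\geqslant\lambda_2\geqslant\cdots$ be the eigenvalues of $T+T^*$. From
\[2I\pm(T+T^*)=(I\pm T)^*(I\pm T)+(I-T^*T)\]
we obtain, with principal square roots,
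\[
\sqrt{2-\lambda_j}=2\sin(\theta_j/2)+O(\eta),\qquad\sqrt{2+\lambda_j}=2\cos(\theta_j/2)+O(\eta).
\]
The roots of $z^2-\lambda_jz+1$ are $\frac14(\sqrt{2+\lambda_j}\pm\ic\sqrt{2-\lambda_j})^2=e^{\pm\ic\theta_j}+O(\eta)$. This matches $\spec(T+T^*,I)$ with the non-real points of $\spec(A,Y)$.

\emph{The real part.} By Lemma \ref{lem:PL}, the imaginary parts in $\spec(A_2,I)$ are at most $K\eta\leqslant1/2$ in modulus. Apply Lemma \ref{lem:real} to $(A_2,Y_2)$. All unpaired points of both spectra are then within $C\eta$ of $\pm1$. It suffices to check that the two spectra have equally many points in the right half-plane. For $0\leqslant t\leqslant1$, the multiset $\spec(A_2,I+t(Y_2-I))$ does not contain $0$. Any other point of it on the imaginary axis would have modulus at least $\sqrt{1-\eps}$ by \eqref{eq:modulus}, and at most $1/2+\sqrt\eps$ by Theorem \ref{thm:CZ}. This is impossible, so the count does not depend on $t$.
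\end{proof}

\section{A quadratic eigenvalue problem with four eigenvalues}\label{sec:template}

Both of our constructions rest on the following statement. Fix positive integers $g,k,r$ and put
\begin{equation}\label{eq:param}
\rho=1+\frac1r,\qquad t=(g+1)k+10g^4r,\qquad b=\frac{2gk}t,\qquad\Delta=2(2r+1)t,\qquad R=r(r+1)\Delta .
\end{equation}

\begin{proposition}\label{prop:template}
There are a real symmetric matrix $W$ with zero diagonal and a diagonal matrix $Y=\diag(y_i)$, both of size $2\cdot3^k\Delta$, such that:
\begin{enumerate}
\item $\spec(W,Y)$ is supported on $\{\pm1,\pm\ic\}$;
\item $y_i\in\{\rho^{-2},1,\rho^2\}$, so that $|y_i-1|\leqslant3/r$;
\item $\|W\|\leqslant2\rho$, and every point of $[-b,b]$ is within $4/\sqrt r$ of an eigenvalue of $W$;
\item $RW$ and $R^2Y$ have integer entries, and each row of $W$ has at most $2\Delta$ non-zero entries, whose absolute values sum to at most $12$.
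\end{enumerate}
\end{proposition}

\subsection{An almost symmetric nilpotent matrix}

\begin{lemma}\label{lem:Z}
There is a nilpotent integer matrix $Z$ of size $3^k$ such that $Z+Z^\top$ has even entries and, for each row $x$,
\begin{equation}\label{eq:rows}
\sum_y|(Z+Z^\top)_{xy}|\leqslant2(g+1)k+10g^4,\qquad\sum_y|(Z-Z^\top)_{xy}|\leqslant6g^4 .
\end{equation}
Moreover, every point of $[0,2gk]$ is within $4\sqrt k+9g^4$ of an eigenvalue of $Z+Z^\top$.
\end{lemma}

\begin{proof}
Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, let $P=e_0e_0^\top$, and let
\[
M=\begin{bmatrix}g&1&0\\1&-g(2+g^2)&(1+g^2)^2\\0&-(1+g^2)&g(1+g^2)\end{bmatrix}.
\]
The lower right $2\times2$ block $M'$ has trace $-g$ and determinant $1+g^2$. It follows that the trace of $M$, the sum of its principal $2\times2$ minors and its determinant all vanish. So $M$ is nilpotent. Define
\[
Z=Z_k=\sum_{j=1}^kP^{\otimes(j-1)}\otimes M\otimes I^{\otimes(k-j)} .
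\]
Then $Z_k=Z_{k-1}\otimes I+P^{\otimes(k-1)}\otimes M$. In a basis of the last factor which makes $M$ strictly triangular, $Z_k$ is block triangular with diagonal blocks $Z_{k-1}$. By induction it is nilpotent.

Index the coordinates by words $x\in\{0,1,2\}^k$, and let $\ell(x)$ be the number of leading zeros of $x$. Splitting $M$ into $gP$, $e_1e_0^\top+e_0e_1^\top$ and $0\oplus M'$ gives
\[
Z=g\,\diag(\ell(x))+\Pi+\Pi^\top+Z',\qquad\Pi=\sum_{j=1}^kP^{\otimes(j-1)}\otimes e_1e_0^\top\otimes I^{\otimes(k-j)} .
\]
The $0/1$ matrix $\Pi$ has at most one $1$ in each row and at most $k$ in each column, so $\|\Pi\|\leqslant\sqrt k$. The matrix $Z'$ acts on the first non-zero letter of a word. It is a direct sum of copies of $M'$ and one zero. The matrix $M'+M'^\top$ has even entries and absolute row sums at most $8g^4$, while those of $M'-M'^\top$ are at most $6g^4$. This proves the parity claim and \eqref{eq:rows}. Finally,
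\[\|Z+Z^\top-2g\,\diag(\ell(x))\|\leqslant4\sqrt k+8g^4,\]
and $\ell$ takes every value in $\{0,\dots,k\}$. The last claim follows from Weyl's inequality.
\end{proof}

\subsection{A product of two involutions}

\begin{proof}[Proof of Proposition \ref{prop:template}]
We attach to each word $x$ a set of $\Delta$ \emph{darts}. The darts carry an involution $e\mapsto\bar e$ and weights with $w_ew_{\bar e}=1$. An \emph{edge} between $x$ and $y$ is a pair $e,\bar e$ attached to $x$ and $y$ respectively. A \emph{fixed dart} has $\bar e=e$. We proceed in three steps.
\begin{itemize}
\item For each pair $\{x,y\}$ with $x\neq y$, put $(2r+1)|(Z+Z^\top)_{xy}|$ edges between $x$ and $y$. Both weights are the sign of $(Z+Z^\top)_{xy}$. For $x=y$, put this number of fixed darts at $x$, with this weight.
\item Whenever $\kappa=(Z-Z^\top)_{xy}>0$, put $2r(r+1)\kappa$ edges between $x$ and $y$. The dart at $x$ has weight $\rho$ for half of them and weight $-1/\rho$ for the other half.
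\item By Lemma \ref{lem:Z}, the number of darts now at $x$ is even and at most
\[(2r+1)\big(2(g+1)k+10g^4\big)+12r(r+1)g^4\leqslant\Delta .\]
Bring it to $\Delta$ by adding pairs of fixed darts with weights $1$ and $-1$.
\end{itemize}
Since $r(r+1)(\rho-1/\rho)=2r+1$, the weights of the darts $e$ at $x$ with $\bar e$ at $y$ add up to $2(2r+1)Z_{xy}$.

Let $\Sigma$ be the matrix indexed by darts with $\Sigma_{e\bar e}=w_e$ and all other entries zero. Let $V_{ex}=\Delta^{-1/2}$ if $e$ is attached to $x$, and $V_{ex}=0$ otherwise. Then
\[
\Sigma^2=I,\qquad V^\top V=I,\qquad V^\top\Sigma V=Z/t .
\]
The matrix $J=2VV^\top-I$ is a symmetric orthogonal involution. Set $T=J\Sigma$. Then $T^\top T=\Sigma^\top\Sigma$ is diagonal with entries in $\{\rho^{-2},1,\rho^2\}$. The matrix $RT$ has integer entries. Each row and each column of $T$ has at most $\Delta$ non-zero entries, with absolute sum at most $3\rho\leqslant6$.

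To find the spectrum of $T$, complete the columns of $V$ to an orthonormal basis. In this basis $J=I\oplus(-I)$, and $\Sigma$ has blocks $\Sigma_{ij}$ with $\Sigma_{11}=Z/t$. Therefore
\[
T+T^{-1}=J\Sigma+\Sigma J=2\Sigma_{11}\oplus(-2\Sigma_{22}).
\]
As $\Sigma_{11}$ is nilpotent, the only eigenvalue of $\Sigma_{12}\Sigma_{21}=I-\Sigma_{11}^2$ is $1$. So the eigenvalues of $\Sigma_{22}^2=I-\Sigma_{21}\Sigma_{12}$ lie in $\{0,1\}$. Those of $T+T^{-1}$ thus lie in $\{0,\pm2\}$, and those of $T$ in $\{\pm1,\pm\ic\}$.

Now let $S=(\Sigma+\Sigma^\top)/2$. We have $\|\Sigma-S\|\leqslant(\rho-1/\rho)/2\leqslant1/r$. So $T+T^\top$ is within $2/r$ of the symmetric matrix $JS+SJ$, which has $(Z+Z^\top)/t$ as a direct summand. By Lemma \ref{lem:Z} and $t\geqslant2k+10r\geqslant2\sqrt{20kr}$, every point of $[0,b]$ is within
\[
\frac2r+\frac{4\sqrt k+9g^4}t\leqslant\frac4{\sqrt r}
\]
of an eigenvalue of $T+T^\top$.

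Finally put $\tilde T=T\otimes\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $W=\tilde T+\tilde T^\top$ and $Y=\tilde T^\top\tilde T$. Then $W$ has zero diagonal, and $\tilde T$ is orthogonally equivalent to $T\oplus(-T)$. Properties (2)--(4) follow from the above. Property (1) follows from $z^2I-zW+Y=(zI-\tilde T^\top)(zI-\tilde T)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Part (1) is Theorem \ref{thm:match} applied to $A/\sqrt\gamma$ and $(D-I)/\gamma$, with $\eps=\delta/\gamma\leqslant1/100$. For the rest of the section, $n,\alpha,\delta$ are as in part (2).

We will use Hoeffding's inequality for sampling without replacement \cite[Section 6]{Hoe}: \emph{if $m$ numbers are drawn without replacement from a finite population in $[-1,1]$, their sum differs from its mean by more than $x$ with probability at most $2e^{-x^2/2m}$.}

\subsection{Realizing a matrix inside a graph}

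If a subspace $\cV$ is invariant under $A$ and $D$, so is $\cV^\perp$. Each of $\spec(H)$ and $\spec(H_0)$ is then the union of a contribution from $\cV$ and a contribution from $\cV^\perp$.

\begin{lemma}\label{lem:graph}
Let $\hat W$ be a symmetric $N\times N$ integer matrix with zero diagonal. Assume that each row has at most $L$ non-zero entries, with absolute sum at most $13\sqrt\alpha$. Let $d_1,\dots,d_N$ be integers within $\delta$ of $\alpha$. There is a graph on at most $3\alpha N$ vertices satisfying \eqref{A}, with a subspace $\cV$ invariant under $A$ and $D$ on which they act as $\hat W$ and $\diag(d_i)$. Every eigenvalue $\lambda$ of $A$ on $\cV^\perp$ satisfies
\begin{equation}\label{eq:dicho}
|\lambda|\geqslant\alpha/2\qquad\text{or}\qquad|\lambda|\leqslant C\alpha^{1/4}\sqrt{L\log\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\lfloor\alpha/2\rfloor$. For each $i$, take the vertex set $S_i=\{i\}\times\{\pm1\}\times\mathbb Z_h$ and a set $U_i$ of $d_i-\sum_j|\hat W_{ij}|$ further vertices. Join every vertex of $S_i$ to every vertex of $U_i$.

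For $i<j$ with $\hat W_{ij}\neq0$, choose a set $X_{ij}\subset\mathbb Z_h$ of size $|\hat W_{ij}|$ on which every non-trivial character has a sum of modulus at most $3(|\hat W_{ij}|\log h)^{1/2}$. A random set works, by Hoeffding's inequality for the real and imaginary parts and a union bound. Join $(i,\sigma,x)$ to $(j,\sigma\operatorname{sign}\hat W_{ij},x+\xi)$ for all $\xi\in X_{ij}$. Call these the \emph{coupling edges}. Vertices of $S_i$ have degree $d_i$ and vertices of $U_i$ have degree $2h$, so \eqref{A} holds.

The space of functions on the vertices is the orthogonal sum of three subspaces, each invariant under $A$ and $D$. The first, $\cV$, is spanned by the functions equal to $\sigma$ on one $S_i$ and to zero elsewhere. On it, $A$ and $D$ act as required.

The second consists of the functions constant on each $S_i$ and each $U_i$. There the complete bipartite graphs have eigenvalues $\pm\sqrt{2h|U_i|}$, of modulus at least $0.9\alpha$. The coupling edges have norm at most $13\sqrt\alpha$. This gives the first case of \eqref{eq:dicho}.

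The third consists of the functions with sum zero on each $\{i\}\times\{\sigma\}\times\mathbb Z_h$ and each $U_i$. There the complete bipartite graphs act as zero. The coupling edges have norm at most $\max_i\sum_j3(|\hat W_{ij}|\log h)^{1/2}$. By the Cauchy--Schwarz inequality, this gives the second case.
\end{proof}

In the first case of \eqref{eq:dicho}, one root of $z^2-\lambda z+\gamma$ has modulus at least $\alpha/4$ and the other has modulus at most $4$.

\subsection{The square root term}

Apply Lemma \ref{lem:graph} with $N=2$, $\hat W_{12}=\lambda=\lfloor2\sqrt\gamma\rfloor$ and $d_1=d_2=\lfloor\alpha+\delta\rfloor$. Then $H$ has the eigenvalue
\[
\mu=\lambda/2+\ic\sqrt{d_1-1-\lambda^2/4}.
\]
It has real part at least $0.9\sqrt\alpha$, imaginary part at least $\sqrt{\delta-1}$ and modulus at most $1.1\sqrt\alpha$.

The points of $\spec(H_0)$ coming from $\cV$ have imaginary part at most $\gamma^{1/4}\leqslant\sqrt\delta/2$. The others have real part $o(\sqrt\alpha)$, or modulus at most $4$, or modulus at least $\alpha/4$. So $\mu$ is at distance at least $\sqrt\delta/3$ from $\spec(H_0)$.

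\subsection{The logarithmic term}

In \eqref{eq:param}, take $g=1$, $k=\lfloor(\log n)/40\rfloor$ and $r=\lceil10\alpha/\delta\rceil$. Then $b=k/(k+5r)$ satisfies
\[
c\min\{1,\delta\log n/\alpha\}\leqslant b\leqslant\min\{1,\delta\log n/\alpha\}.
\]
If $b\sqrt\alpha\leqslant20\sqrt\delta$, then $\Lambda\leqslant C\sqrt\delta$ and the previous example suffices. So assume $b\sqrt\alpha>20\sqrt\delta$. This implies $\delta\geqslant\alpha/\log^2n$, whence $r=O(\log^2n)$, $\Delta=O(\log^4n)$ and $R=O(\log^8n)$.

Let $s$ be a multiple of $R$ closest to $\sqrt\gamma$. As $\alpha\geqslant(\log n)^{21}$, we have $|s^2-\gamma|=O(\sqrt\alpha\log^8n)=o(\delta)$. With $W,Y$ from Proposition \ref{prop:template}, put
\[
\hat W=sW,\qquad d_i=s^2y_i+1 .
\]
These are integral, and $|d_i-\alpha|\leqslant|s^2-\gamma|+3s^2/r\leqslant\delta$. Lemma \ref{lem:graph} applies with $L=2\Delta$. The resulting graph has at most $6\alpha3^k\Delta\leqslant n$ vertices. The second bound in \eqref{eq:dicho} is $O(\alpha^{1/4}\log^{5/2}n)=o(\sqrt\delta)$.

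The contribution of $\cV$ to $\spec(H)$ is $\spec(sW,s^2Y)$, which is supported on $\{\pm s,\pm\ic s\}$. By Theorem \ref{thm:CZ} applied on $\cV^\perp$, every other point of $\spec(H)$ has real part in $[-2\sqrt\delta,2\sqrt\delta]$, or modulus at most $4+\sqrt\delta$, or modulus at least $\alpha/4-\sqrt\delta$.

On the other hand, $A$ has an eigenvalue within $4s/\sqrt r\leqslant2\sqrt\delta$ of $sb$. Hence $\spec(H_0)$ contains a point $\nu$ of modulus $\sqrt\gamma$ whose real part is within $\sqrt\delta$ of $sb/2$. Since $b\leqslant1$, the distance from $\nu$ to $\spec(H)$ is at least
\[
sb/2-3\sqrt\delta\geqslant b\sqrt\alpha/4\geqslant c\Lambda(n,\alpha,\delta).
\]
This proves Theorem \ref{thm:main}.\qed

\section{Proofs of Theorem \ref{thm:four} and Proposition \ref{prop:sparse}}\label{sec:four}

\subsection{A base graph with concentrated spectrum}

Write $n=4q^2$, so that $q$ is a power of $2$. The vertex set is the additive group $\Gamma=\mathbb F_q\times\mathbb F_q\times\mathbb F_2^2$. In the \emph{base graph}, $(x,y,u)$ and $(x',y',u')$ are adjacent when $x\neq x'$ and $y+y'=xx'$. This is a fourfold blow-up of an affine version of the polarity graph \cite{ERS}.

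Let $\Tr:\mathbb F_q\to\mathbb F_2$ be the trace and $\psi=(-1)^{\Tr}$. The base graph annihilates the functions which sum to zero over $u$. On the functions $f(x)\psi(\kappa y)$, it acts by the matrix $(4\psi(\kappa xx')\mathbf 1_{x\neq x'})_{x,x'}$. For $\kappa\neq0$, the symmetric matrix $(\psi(\kappa xx'))$ has square $qI$. Hence, apart from the simple eigenvalue $4(q-1)$ on the constants,
\begin{equation}\label{eq:base}
\text{all eigenvalues of the base graph are within $4$ of }\{0,\pm4\sqrt q\}.
\end{equation}
In particular it is connected.

We will add edges whose endpoints differ by an element of
\[
\mathcal D=\{(x,y,u)\in\Gamma:\ x\neq0,\ \Tr(y/x^2)=1\}.
\]
No base edge is of this kind. Indeed $xx'/(x+x')^2=\theta+\theta^2$ for $\theta=x/(x+x')$, and $\Tr(\theta+\theta^2)=0$.

Let $N$ be the power of $2$ in $(q^{1/4}/2,q^{1/4}]$. Let $\pi$ be a surjective homomorphism from $\Gamma$ to a group of order $4N$, depending only on the coordinate $x$. Its fibers are called \emph{classes}. In the base graph, a vertex of class $a$ has $q/N-4\cdot\mathbf 1_{a=a'}$ neighbors in class $a'$.

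\subsection{The degrees between classes}

In \eqref{eq:param}, take
\[
r=\lceil3/\eps_n\rceil,\qquad k=\lfloor(\log_3q)/8\rfloor,\qquad g=\lfloor(k/r)^{1/4}\rfloor .
\]
By the assumptions on $\eps_n$, both $r$ and $g$ tend to infinity. Since $t\leqslant(g+11)k$, we have $b\to2$. The numbers $r,\Delta,R$ are at most powers of $\log q$, so $2\cdot3^k\Delta<N$ for large $n$. Extend the matrices $W$ and $Y$ of Proposition \ref{prop:template} to size $N$, by a zero block and an identity block respectively. This only adds copies of $\pm\ic$ to $\spec(W,Y)$.

Let $s$ be the least positive multiple of $2R$ with $s^2\geqslant4q\rho^8$. Put $\alpha=s^2+1$ and $d_i=s^2y_i+1$. For large $n$,
\begin{equation}\label{eq:sizes}
4q\rho^8\leqslant\alpha\leqslant4q\rho^9,\qquad\rho^{-2}\alpha\leqslant d_i\leqslant\rho^2\alpha,\qquad|d_i-\alpha|\leqslant\eps_n\alpha .
\end{equation}
Define
\[
\chi=\begin{bmatrix}1\\-1\\0\\0\end{bmatrix},\qquad F=\begin{bmatrix}0&0&1&0\\0&0&1&0\\1&1&-1&0\\0&0&0&1\end{bmatrix},\qquad G_{ij}=\Big\lfloor\frac{d_id_j}{4\sum_ld_l}\Big\rfloor,\qquad f_i=d_i-4\sum_jG_{ij}.
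\]
Then $F\chi=0$, $F\mathbf 1=\mathbf 1$ and $0\leqslant f_i\leqslant4N$. Label the classes by $\{1,\dots,N\}\times\{1,\dots,4\}$, and consider the symmetric integer matrix
\begin{equation}\label{eq:quotient}
\mathbf M=G\otimes\mathbf 1\mathbf 1^\top+\diag(f_i)\otimes F+\frac s2\,W\otimes\chi\chi^\top .
\end{equation}
Its rows with first label $i$ sum to $d_i$. By \eqref{eq:sizes}, $d_id_j/(4\sum_ld_l)$ lies between $\rho^2q/N$ and $\rho^{15}q/N$. The corresponding entries of $\mathbf M$ differ from it by $O(\sqrt q)=o(q/rN)$. Hence the integers
\[
m_{aa'}=\mathbf M_{aa'}-q/N+4\cdot\mathbf 1_{a=a'}
\]
satisfy $0\leqslant m_{aa'}\leqslant Cq/(rN)$.

Independently for each unordered pair of classes $a,a'$, including $a=a'$, choose a uniformly random subset $X_{aa'}$ of $\mathcal D\cap\pi^{-1}(a+a')$ of size $m_{aa'}$. There is room for this, as the latter set has at least $2q(q/4N-1)$ elements. Join each vertex $v$ of class $a$ to $v+\xi$ for all $\xi\in X_{aa'}$. In characteristic $2$ this rule is symmetric, and it creates no loop and no repeated edge. Together with the base graph, we obtain a connected simple graph in which a vertex of class $a$ has exactly $\mathbf M_{aa'}$ neighbors in class $a'$. Its degrees are the $d_i$.

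\begin{lemma}\label{lem:noise}
With probability $1-o(1)$, the adjacency matrix of the added edges has norm $o(\sqrt q)$ on the functions which sum to zero on every class.
\end{lemma}

\begin{proof}
Extend each non-trivial character of $\ker\pi$ to a character $\varphi:\Gamma\to\{\pm1\}$. The space in question is the orthogonal sum, over these $\varphi$, of the spaces of products of $\varphi$ with a function constant on classes. On such a space, the added edges act by the symmetric $4N\times4N$ matrix
\[
(P_\varphi)_{aa'}=\sum_{\xi\in X_{aa'}}\varphi(\xi),
\]
whose entries on and above the diagonal are independent.

We first bound the average of $\varphi$ over $\mathcal D\cap\pi^{-1}(a+a')$. Write $\varphi(x,y,u)=\psi(\kappa_1x)\psi(\kappa_2y)\varphi'(u)$. The coordinate $x$ ranges over the non-zero elements of a coset of size $q/4N$, and each value of $x$ accounts for $2q$ elements. If $\varphi'$ is non-trivial, the average is zero. If $\kappa_2\neq0$, the sum of $\psi(\kappa_2y)$ over $\{y:\Tr(y/x^2)=1\}$ vanishes unless $x^2=1/\kappa_2$, which holds for only one $x$. In the remaining case, $\psi(\kappa_1x)$ sums to zero over the coset, and at most the term $x=0$ is omitted. In all cases the average has modulus at most $(q/4N-1)^{-1}$. So the entries of $\mathbb EP_\varphi$ are bounded, and $\|\mathbb EP_\varphi\|\leqslant CN$.

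For the fluctuations we use \cite[Corollary 4.4.8]{Ver}: \emph{if a symmetric $m\times m$ matrix has independent centered entries on and above the diagonal, with tails at most $2e^{-x^2/2v}$, then its norm is at most $C\sqrt{vm}$ with probability at least $1-4e^{-m}$.} By Hoeffding's inequality, this applies to $P_\varphi-\mathbb EP_\varphi$ with $m=4N$ and $v=Cq/(rN)$. There are at most $4q^2$ characters. So with probability $1-o(1)$, all of them satisfy $\|P_\varphi\|\leqslant CN+C\sqrt{q/r}=o(\sqrt q)$.
\end{proof}

\subsection{Collapse of the bulk}

Fix a graph for which the conclusion of Lemma \ref{lem:noise} holds. On the functions constant on classes, $A$ acts as $\mathbf M$. Among these, let $\cV=\mathbb R^N\otimes\chi$. The spectrum of $A$ has three parts.
\begin{itemize}
\item On $\cV$, the first two terms of \eqref{eq:quotient} vanish. So $A$ acts as $sW$, while $D-I$ acts as $s^2Y$. By Proposition \ref{prop:template}(3), these eigenvalues of $A$, divided by $\sqrt\alpha$, converge to $[-2,2]$ in Hausdorff distance.
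\item On the functions constant on classes and orthogonal to $\cV$, the third term of \eqref{eq:quotient} vanishes. The sum of the first two is within $O(N)$ of a symmetric matrix of rank one, with eigenvalue $\sum d_i^2/\sum d_i$. So one eigenvalue is $(1+o(1))\alpha$ and the others are $o(\sqrt\alpha)$.
\item On the functions which sum to zero on every class, \eqref{eq:base} and Lemma \ref{lem:noise} apply. As $4\sqrt q=(2+o(1))\sqrt\alpha$, all eigenvalues are within $o(\sqrt\alpha)$ of $\{0,\pm2\sqrt\alpha\}$.
\end{itemize}
This proves part (1) of Theorem \ref{thm:four}.

The contribution of $\cV$ to $\spec(H)$ is supported on $\{\pm s,\pm\ic s\}$. The contribution of $\cV^\perp$ to $\spec(H_0)$ consists of one point $(1+o(1))\alpha$, one point $1+o(1)$, and points within $o(\sqrt\alpha)$ of $\{\pm\sqrt\alpha,\pm\ic\sqrt\alpha\}$. Apply Theorem \ref{thm:CZ} on $\cV^\perp$, with radius $\sqrt{\eps_n\alpha}=o(\sqrt\alpha)$. We find that $H$ has one eigenvalue $(1+o(1))\alpha$, one eigenvalue $o(\sqrt\alpha)$, and all others within $o(\sqrt\alpha)$ of the four points. The small eigenvalue equals $1$, because $D-A$ is singular. This proves part (2).\qed

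\begin{remark}
Fix $\theta\in(0,\pi)\setminus\{\pi/2\}$, and replace one diagonal entry of the zero block added to $W$ by a multiple of $1/R$ closest to $2\cos\theta$. The same proof then gives a simple eigenvalue of $H$ near each of $\sqrt\alpha e^{\pm\ic\theta}$, at distance of order $\sqrt\alpha$ from all the others. Non-real eigenvalues can thus be detached from the rest of the spectrum at places where $\spec(A)/\sqrt\alpha$ has no limiting gap.
\end{remark}

\subsection{Subpolynomial degrees}

We finally prove Proposition \ref{prop:sparse}. It is enough to argue along a subsequence on which the empirical spectral distribution of $\hat A=A/\sqrt\gamma$ converges. Let $\mathcal S\subset[-2,2]$ be the support of the limit.

We claim that $\mathcal S=[-2,2]$. The argument is of Alon--Boppana type; see \cite{KS} for a related use of capacity. A proper closed subset of $[-2,2]$ has logarithmic capacity less than $1$, because the interval has capacity $1$ and its unique equilibrium measure has full support. Capacity equals the Chebyshev constant \cite[Section 5.5]{Ran}. So if the claim fails, there is a monic real polynomial $p$, of some degree $\ell$, with $|p|\leqslant1/2$ on $\mathcal S$. The outliers contribute $O(\alpha^\ell)=o(n)$ to $\tr p(\hat A)^2$, so this trace is at most $(1/4+o(1))n$. However, each row of $p(\hat A)$ has sum $(1+o(1))\alpha^{\ell/2}$ and at most $(1+o(1))\alpha^\ell$ non-zero entries. Its squared norm is thus at least $1-o(1)$, a contradiction.

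Divide both spectra by $\sqrt\gamma$. By Lemma \ref{lem:real} and \eqref{eq:modulus}, we can remove $O(1)$ pairs of real points at distance $o(1)$, so that all remaining points are within $o(1)$ of the unit circle. The two rescaled spectra are those of
\[
\begin{bmatrix}\hat A&(I-D)/\gamma\\I&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\hat A&-I\\I&0\end{bmatrix},
\]
which differ by $o(1)$ in norm. Write $\hat A$ as a matrix of norm at most $3$ plus a matrix of bounded rank and norm $O(\sqrt\alpha)$. For fixed $j$, the terms involving the latter contribute $O(\alpha^{j/2})=o(n)$ to the traces of the $j$-th powers, and so do the removed eigenvalues. Hence the $j$-th power sums of the two remaining families differ by $o(n)$. Their empirical distributions therefore have the same limit on the unit circle. By the claim, this limit has full support.

Project both families radially onto the circle. Cut the circle into finitely many arcs of length at most $\eta$, whose endpoints carry no limiting mass. A union $U$ of arcs, if it is neither empty nor the whole circle, has strictly smaller limiting mass than the union of $U$ with the adjacent arcs. For large $n$, Hall's theorem thus gives a bijection between the two families which sends each point to the same or an adjacent arc. It moves points by at most $2\eta+o(1)$. As $\eta>0$ is arbitrary, Proposition \ref{prop:sparse} follows.\qed

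\begin{thebibliography}{99}

\bibitem{Bass} H. Bass. The Ihara--Selberg zeta function of a tree lattice. \emph{Internat. J. Math.} 3 (1992), 717--797.

\bibitem{BLMT} P. Benner, X. Liang, S. Miodragovi\'c and N. Truhar. Relative perturbation theory for quadratic Hermitian eigenvalue problem. arXiv:1602.03420.

\bibitem{BL} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26 (2006), 495--519.

\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46 (2018), 1--71.

\bibitem{CZ} S. Coste and Y. Zhu. Eigenvalues of the non-backtracking operator detached from the bulk. \emph{Random Matrices Theory Appl.} 10 (2021). arXiv:1907.05603.

\bibitem{DM} D. Dong and T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.

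\bibitem{ERS} P. Erd\H os, A. R\'enyi and V. T. S\'os. On a problem of graph theory. \emph{Studia Sci. Math. Hungar.} 1 (1966), 215--235.

\bibitem{GLR} I. Gohberg, P. Lancaster and L. Rodman. \emph{Matrix Polynomials}. Academic Press, 1982.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{K1} W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\leqslant\|Z+Z^*\|(\log_2n+0.038)$. \emph{Proc. Amer. Math. Soc.} 39 (1973), 235--241.

\bibitem{K2} W. Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.} 48 (1975), 11--17.

\bibitem{KS} A. J. Koll\'ar and P. Sarnak. Gap sets for the spectra of cubic graphs. \emph{Comm. Amer. Math. Soc.} 1 (2021), 1--38.

\bibitem{McK} T. McKenzie. An Alon--Boppana bound for the non-backtracking operator. arXiv:2609.17529.

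\bibitem{MKO} K. Mochizuki, D. Kim and H. Obuse. Explicit definition of PT symmetry for nonunitary quantum walks with gain and loss. \emph{Phys. Rev. A} 93 (2016), 062116.

\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{SZ} L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. \emph{Conference on Learning Theory}, 2025. arXiv:2411.02835.

\bibitem{Sze} M. Szegedy. Quantum speed-up of Markov chain based algorithms. \emph{45th IEEE Symposium on Foundations of Computer Science} (2004), 32--41.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WW} K. Wang and P. M. Wood. Limiting empirical spectral distribution for the non-backtracking matrix of an Erd\H os--R\'enyi random graph. arXiv:1710.11015.

\end{thebibliography}

\end{document}
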